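# Minimax Fixed-Design Linear Regression Without a Covariate Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression with square loss when the $T$ covariates in $\mathbb R^d$ are known from the start and the labels lie in $[-B,B]$. Bartlett et al. (2015) computed the minimax regret by a backward matrix recursion, under a restrictive condition on the covariates. We determine the minimax regret of **every** covariate sequence up to an additive $O(B^2d)$, uniformly in $T$. The recursion is the same, but its terminal matrix is corrected by the inverse covariance of an explicit log-concave density. An exponential weights strategy with log-concave weights attains this value. The formula is accurate enough to show that the order of the covariates matters by at most $B^2d\ln\ln(eT/d)+O(B^2d)$. We also show that the linear strategy of Bartlett et al. is always within a factor 2 of optimal, up to $O(B^2d)$. Both statements are tight.

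**Keywords:** online linear regression, minimax regret, log-concave measures

## 1. Introduction

In fixed-design online regression, a learner who knows the covariates $x_1,\dots,x_T\in\mathbb R^d$ must predict their labels one at a time. On round $t$ it announces $\hat y_t\in\mathbb R$, and an adversary answers with $y_t\in[-B,B]$. The value of this game is the minimax regret

$$
V:=\min_{\hat y_1}\max_{y_1}\cdots\min_{\hat y_T}\max_{y_T}\Big\{\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in\mathbb R^d}\sum_{t=1}^T(x_t^\top w-y_t)^2\Big\}.
$$

We ask how $V$ depends on the covariates. Since $V$ is proportional to $B^2$, we take $B=1$. We assume that the covariates span $\mathbb R^d$; otherwise restrict to their span and read $d$ as their rank. All constants hidden by $O(\cdot)$ are universal.

Write $G_t=\sum_{j\le t}x_jx_j^\top$. For a matrix $M\succeq0$, define

$$
P_T=(G_T+M)^{-1},\qquad P_{t-1}=P_t+P_tx_tx_t^\top P_t,\qquad \Gamma(M)=\sum_{t=1}^Tx_t^\top P_tx_t. \tag{1}
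$$

Bartlett et al. (2015) introduced this recursion with $M=0$, together with the linear strategy MM, which predicts $x_t^\top P_t\sum_{j<t}y_jx_j$. Their main theorem says that MM is minimax and $V=\Gamma(0)$, provided that

$$
\sum_{j<t}|x_j^\top P_tx_t|\le1\quad\text{for all }t. \tag{2}
$$

The only examples they give for (2) are approximately orthonormal covariates. As we shall see, one large covariate can make $\Gamma(0)$ wrong in its leading term.

**Outline and our contribution.** Let $p(z)=(|z|-1)_+^2$, and define

$$
\Psi(w)=\sum_{t=1}^Tp(x_t^\top w),\qquad \rho(w)=\frac{e^{-\Psi(w)/2}}{Z},\qquad \Sigma=\operatorname{Cov}(\rho), \tag{3}
$$

where $Z$ makes $\rho$ a probability density. Thus $\rho$ is spread over the parameters whose predictions nearly respect the label range. In Section 2 we prove that

$$
V=\Gamma(\Sigma^{-1})+O(d)\qquad\text{for every covariate sequence.}
$$

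Independent uniform signs as labels show that $V\ge d$. So the error has the order of the smallest possible regret, and the formula gives $V$ up to a factor $1+o(1)$ whenever $V/d\to\infty$.

Section 3 derives a closed form in one dimension and determines how much the order of the covariates can matter. Section 4 compares linear strategies with the minimax one. It also shows that the regret of MM on its worst covariates is $d\ln(T/4d)+o(d)$ as $T/d\to\infty$.

### 1.1. Related work

Logarithmic regret for online linear regression goes back to Foster (1991), Vovk (2001), and Azoury and Warmuth (2001). Takimoto and Warmuth (2000) solved the game with a constant covariate, where $V=\ln T-\ln\ln T+O(1)$. The closest work to ours is that of Bartlett et al. (2015). Besides the theorem above, they proved $V\le\Gamma(0)\le d+2d\ln(1+T/2)$ for all covariates. They asked whether this bound can be lowered to $d\ln(T/d)$, and which orderings are hardest. Malek and Bartlett (2018) ran the recursion forwards, under constraints on the adversary.

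Gaillard et al. (2019) obtained $V\le d\ln(1+T/d)+d$ with a different strategy, and showed that the leading term is optimal for the worst covariates. They left open whether MM really loses a factor 2 in that worst case. Qian et al. (2024) recovered their upper bound using exponential weights with a design-dependent Gaussian prior. These bounds are the same for all designs of a given size, and do not determine the value of a particular game.

Our strategy is built on the Aggregating Algorithm (Vovk, 2001). Its analysis uses the slack in Hoeffding's lemma for biased coins, a phenomenon known from Kearns and Saul (1998). Our lower bound uses mutual information, as is classical for logarithmic loss (Clarke and Barron, 1994). The normalizer $Z$ resembles the Wills functional, which Mourtada (2023) related to Gaussian prediction under logarithmic loss. Replacing a convex body by an ellipsoid at a cost $e^{O(d)}$ is Milman's (1986) idea of an M-ellipsoid. The slicing theorem of Klartag and Lehec (2024), which builds on a bound of Guan, lets us use the covariance ellipsoid for this purpose.

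### 1.2. The regularized recursion

Let $X$ be the matrix with rows $x_t^\top$. Given $M$, put

$$
\alpha_t=x_t^\top P_tx_t,\qquad \Lambda=\sum_{t=1}^T\frac{\alpha_t}{1+\alpha_t}x_tx_t^\top,\qquad (Ky)_t=x_t^\top P_t\sum_{j<t}y_jx_j .
$$

Neither $V$ nor the $\alpha_t$ change under $x_t\mapsto Ax_t$, $M\mapsto AMA^\top$ with $A$ invertible.

**Lemma 1** *For every $M\succeq0$ the following hold.*

*(a) $P_t^{-1}=M+G_t+\sum_{j>t}\frac{\alpha_j}{1+\alpha_j}x_jx_j^\top$. In particular, $P_0^{-1}=M+\Lambda$ and $\alpha_t\le1$.*

*(b) $\sum_t\alpha_t^2\le d$ and $\sum_t\alpha_t\,x_t^\top P_0x_t\le2d$.*

*(c) $\ln\det(P_0P_T^{-1})=\sum_t\ln(1+\alpha_t)\in[\Gamma(M)-d/2,\ \Gamma(M)]$.*

*(d) For all $y\in\mathbb R^T$, $\ \|y-Ky\|^2=\min_w\{\|y-Xw\|^2+w^\top Mw\}+\sum_t\alpha_ty_t^2$.*

The proof is in Appendix A. For $M=0$, parts (a) and (d) are Lemmas 11 and 9 of Bartlett et al. (2015), and (d) shows that the worst-case regret of MM is exactly $\Gamma(0)$.

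## 2. Minimax analysis for arbitrary covariates

**Theorem 2** *There is a universal constant $C$ such that, for all $d$ and $T$ and all $x_1,\dots,x_T$ spanning $\mathbb R^d$,*

$$
\Gamma(\Sigma^{-1})-Cd\ \le\ V\ \le\ \Gamma(\Sigma^{-1})+6d .
$$

*Strategy (6) below, with $M=\Sigma^{-1}$, guarantees the upper bound.*

We prove an upper and a lower bound for general $M$, and then show that they meet at $M=\Sigma^{-1}$. We use three results on log-concavity, writing $h$ for differential entropy.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Anderson (1955).** If $g$ is a centered Gaussian vector and $\phi$ is even and log-concave, then $\mathbb E\phi(g+c)\le\mathbb E\phi(g)$ for every $c$. Consequently, increasing the covariance of $g$ cannot increase $\mathbb E\phi(g)$.
- **Slicing theorem (Klartag and Lehec, 2024, Theorem 1.2 and inequality (6)).** There is a universal $L$ such that every log-concave density $f$ on $\mathbb R^d$ satisfies $h(f)\ge\frac12\ln\det\operatorname{Cov}(f)-d\ln L$.

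Write $\operatorname{clip}$ for projection onto $[-1,1]$, and $y\sim\mu$ for a random sign with mean $\mu$. Let $\mathrm{KL}(f\|\mu)$ be the relative entropy between signs with means $f$ and $\mu$. Both bounds depend on the gap between relative entropy and squared error. By Taylor's formula, for $|\mu|<1$ this gap is

$$
D(f,\mu):=2\,\mathrm{KL}(f\|\mu)-(f-\mu)^2=\int_\mu^f(f-s)\frac{2s^2}{1-s^2}\,ds. \tag{4}
$$

Thus $D$ is the Bregman divergence of a convex function.

### 2.1. The learner

Fix $M\succ0$ and set $a_t=\alpha_t/30$. Let $q$ be the density of $2u+g$, where $u\sim\rho$ and $g\sim N(0,M^{-1})$ are independent. Define

$$
F_t(w)=q(w)\exp\Big(-\frac12\sum_{j\le t}\Big[(y_j-x_j^\top w)^2-\frac12p(x_j^\top w)\Big]-\frac12\sum_{j>t}a_j(x_j^\top w)^2\Big) \tag{5}
$$

and $W_t=\int F_t$. Write $W_t(y)$ for $W_t$ as a function of its last label. The learner predicts

$$
\hat y_t=\operatorname{clip}\Big(\frac12\ln\frac{W_t(1)}{W_t(-1)}\Big). \tag{6}
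$$

Round $t$ removes the penalty $a_t(x_t^\top w)^2$ from (5). The next two lemmas show that this costs almost nothing, provided the weights are not too concentrated. The Gaussian component of $q$ prevents such concentration.

**Lemma 3** *For $\mu\in[-1,1]$, $z\in\mathbb R$ and $0\le a\le1/18$,*

$$
\mathbb E_{y\sim\mu}\exp\frac12\Big[(y-\mu)^2-(y-z)^2+\frac{p(z)}2+az^2\Big]\le\exp\frac12\Big[3a\mu^2+68a^2-\frac{\mu^2(z-\mu)^2}9\Big].
$$

**Proof** Let

$$
\Delta=-2\ln\mathbb E\,e^{[(y-\mu)^2-(y-z)^2]/2}=(z-\mu)^2-2\ln\mathbb E\,e^{(z-\mu)(y-\mu)}.
$$

Let $f$ be the mean of $y$ after tilting its law by $e^{(z-\mu)y}$, and put $\delta=f-\mu$ and $r=z-f$. Then $\mathrm{KL}(f\|\mu)=(z-\mu)\delta-\ln\mathbb E\,e^{(z-\mu)(y-\mu)}$, so $\Delta=r^2+D(f,\mu)$. (If $|\mu|=1$, this holds with $f=\mu$ and $D=0$.) Dropping the denominator in (4) gives

$$
D(f,\mu)\ge\delta^2\Big(\mu^2+\frac{2\mu\delta}3+\frac{\delta^2}6\Big)=\frac{\mu^2\delta^2}6+\frac{\delta^4}{30}+\frac{\delta^2(5\mu+2\delta)^2}{30}.
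$$

We split the resulting bound $\Delta\ge r^2+\mu^2\delta^2/6+\delta^4/30$ into three parts:

$$
\frac{r^2}2\ge\frac{p(z)}2,\qquad
\frac{r^2}3+\frac{\mu^2\delta^2}6\ge\frac{\mu^2(z-\mu)^2}9,\qquad
\frac{r^2}6+\frac{\delta^4}{30}\ge az^2-3a\mu^2-68a^2 .
$$

The first holds because $|f|\le1$. The second follows from $\mu^2\le1$, $z-\mu=r+\delta$ and Cauchy–Schwarz. The third follows from $z^2\le3(\mu^2+\delta^2+r^2)$, $3a\le1/6$ and $3a\delta^2\le\delta^4/30+68a^2$. Adding the three proves the lemma. ■

**Lemma 4** *Let $w$ have density $e^{-U}$, where $U$ and $\frac12w^\top P^{-1}w-U$ are both convex and $P\succ0$. Then for all $x\in\mathbb R^d$, $\mu\in\mathbb R$ and $\lambda\ge0$,*

$$
\mathbb E\,e^{-\lambda(x^\top w-\mu)^2/2}\le(1+\lambda\,x^\top Px)^{-1/2}.
$$

**Proof** This is the Cramér–Rao argument. We may assume $\sigma^2=x^\top Px>0$. Put $U_\lambda=U+\lambda(x^\top w-\mu)^2/2$, and let $\mathbb E_\lambda$ refer to the density proportional to $e^{-U_\lambda}$. Let $\partial$ be the derivative in the direction $Px/\sigma^2$. Then $\partial(x^\top w)=1$, the function $\partial U_\lambda$ is Lipschitz, and $\partial^2U_\lambda\le\sigma^{-2}+\lambda$ almost everywhere.

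Log-concave densities decay exponentially, so integration by parts gives

$$
\mathbb E_\lambda[(x^\top w-\mu)\,\partial U_\lambda]=1,\qquad \mathbb E_\lambda(\partial U_\lambda)^2=\mathbb E_\lambda\partial^2U_\lambda\le\sigma^{-2}+\lambda.
$$

By Cauchy–Schwarz,

$$
-2\frac{d}{d\lambda}\ln\mathbb E\,e^{-\lambda(x^\top w-\mu)^2/2}=\mathbb E_\lambda(x^\top w-\mu)^2\ge\frac1{\sigma^{-2}+\lambda}.
$$

Integrate from $0$ to $\lambda$. ■

**Theorem 5** *For every $M\succ0$, strategy (6) has regret at most $\Gamma(M)+\operatorname{tr}(M\Sigma)+5d$.*

**Proof** *One round.* The density $q$ is log-concave by Prékopa's theorem. Also, $q(w)e^{w^\top Mw/2}$ is the Laplace transform of a positive measure, so it is log-convex. Hence $0\preceq\nabla^2(-\ln q)\preceq M$. The function $\frac12[(y-z)^2-p(z)/2]$ is continuously differentiable in $z$, with second derivative $1$ or $1/2$. By Lemma 1(a), almost everywhere,

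$$
0\preceq\nabla^2(-\ln F_{t-1})\preceq M+G_{t-1}+\sum_{j\ge t}a_jx_jx_j^\top\preceq P_{t-1}^{-1}.
$$

So Lemma 4 applies to the density $F_{t-1}/W_{t-1}$ with $P=P_{t-1}$.

Put $\mu=\hat y_t$ and $\xi(y)=(y-\mu)^2+2\ln(W_t(y)/W_{t-1})$. Average Lemma 3 over $z=x_t^\top w$ with $w\sim F_{t-1}/W_{t-1}$. Then apply Lemma 4 with $\lambda=\mu^2/9$, noting that $x_t^\top P_{t-1}x_t\ge\alpha_t$. This gives

$$
\mathbb E_{y\sim\mu}\,e^{\xi(y)/2}\le\exp\frac12\Big[\frac{\mu^2\alpha_t}{10}+68a_t^2-\ln\Big(1+\frac{\mu^2\alpha_t}9\Big)\Big]\le e^{34a_t^2},
$$

because $\ln(1+s)\ge9s/10$ on $[0,1/9]$.

The $y^2$ terms in $\xi$ cancel, leaving an affine function plus twice the logarithm of a Laplace transform. So $\xi$ is convex, and its maximum over $[-1,1]$ is at an endpoint. If (6) does not clip, then $\xi(1)=\xi(-1)$. If it clips, then $\mu$ is the endpoint with the larger value of $\xi$. In both cases $y\sim\mu$ is supported on maximizers of $\xi$. Hence $\xi(y_t)\le68a_t^2$ for every $y_t\in[-1,1]$. Summing and using Lemma 1(b),

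$$
\sum_t(y_t-\hat y_t)^2\le2\ln W_0-2\ln W_T+0.08\,d. \tag{7}
$$

*The initial weight.* Condition on $u$ and apply Anderson's inequality. Since $M+\sum_ta_tx_tx_t^\top\succeq P_0^{-1}/30$,

$$
2\ln W_0\le2\ln\mathbb E\,e^{-\frac12\sum_ta_t(x_t^\top g)^2}\le\ln\det M+\ln\det P_0+d\ln30 .
$$

*The final weight.* Let $\gamma$ be the density of $g$. Since $\Psi$ is even, convex and nonnegative, $\Psi((w-v)/2)\le\frac12\Psi(w)+\Psi(v)$. Therefore

$$
q(w)=\frac{2^{-d}}Z\int e^{-\Psi((w-v)/2)/2}\gamma(v)\,dv\ \ge\ 2^{-d}e^{-\Psi(w)/4}\int\rho\gamma .
$$

By Jensen's inequality, $2\ln\int\rho\gamma\ge\ln\det M-d\ln2\pi-\operatorname{tr}(M\Sigma)$. The factor $e^{-\Psi(w)/4}$ cancels the terms involving $p$ in $F_T$, and what remains is a Gaussian integral. Thus

$$
2\ln W_T\ge-\min_w\|y-Xw\|^2+\ln\det M-\ln\det G_T-d\ln4-\operatorname{tr}(M\Sigma).
$$

By (7), the regret is at most $\ln\det(P_0G_T)+\operatorname{tr}(M\Sigma)+(\ln120+0.08)d$. Finally, $\ln\det(P_0G_T)\le\Gamma(M)$ by Lemma 1(c), and $\ln120<4.8$. ■

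### 2.2. The adversary

Suppose that $A\succeq0$ and that $v$ has density proportional to $e^{-U}$, with $U(v)=\frac12\Psi(v)+\frac12v^\top Av$. Integration by parts gives $\mathbb E\,v^\top\nabla U(v)=d$. Since $zp'(z)\ge2p(z)$, it follows that

$$
\mathbb E[\Psi(v)+v^\top Av]\le d. \tag{8}
$$

**Theorem 6** *For every $M\succeq0$,*

$$
V\ge\Gamma(M)+2\ln\mathbb E_{g\sim N(0,P_0)}\,e^{-\Psi(g)/2}-31d .
$$

**Proof** *The labels.* Draw $v$ as above with $A=P_0^{-1}=M+\Lambda$. Put $w=v/2$ and $f_t=\frac12\operatorname{clip}(x_t^\top v)$. Given $v$, draw $y_t\sim f_t$ independently.

Let $J(w')=\|f-Xw'\|^2+w'^\top Mw'$. Then $J(w)=\frac14(\Psi(v)+v^\top Mv)$. Also $\sum_t\alpha_tf_t^2\le\frac12v^\top\Lambda v$, because $\alpha_t\le1$. By (8),

$$
\mathbb EJ(w)\le\frac d4,\qquad \mathbb E\Big[J(w)+\sum_t\alpha_tf_t^2\Big]\le\frac d2. \tag{9}
$$

The best prediction against these labels is $\mu_t=\mathbb E[f_t\mid y_1,\dots,y_{t-1}]$. The chain rule for mutual information gives $I(v;y)=\sum_t\mathbb E\,\mathrm{KL}(f_t\|\mu_t)$. Using $w$ as the comparator, we get

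$$
V\ge\sum_t\mathbb E(f_t-\mu_t)^2-\mathbb E\|f-Xw\|^2\ge2I(v;y)-\sum_t\mathbb ED(f_t,\mu_t)-\frac d4. \tag{10}
$$

*The information term.* Since $U\ge0$,

$$
2h(v)\ge2\ln\int e^{-U}=d\ln2\pi+\ln\det P_0+2\ln\mathbb E\,e^{-\Psi(g)/2}.
$$

Estimate $v$ by $\hat v=2P_TX^\top y$. The minimizer of $J$ is $w_f=P_TX^\top f$, and

$$
\hat v-v=2P_TX^\top(y-f)+2(w_f-w).
$$

The first term has mean zero given $v$. For the second, $(w_f-w)^\top P_T^{-1}(w_f-w)=J(w)-J(w_f)\le J(w)$. Hence

$$
\mathbb E(\hat v-v)^\top P_T^{-1}(\hat v-v)\le4\operatorname{tr}(P_TG_T)+4\,\mathbb EJ(w)\le5d .
$$

Gaussians maximize entropy under this constraint, so $2h(v\mid y)\le2h(v-\hat v)\le d\ln(10\pi e)+\ln\det P_T$. With Lemma 1(c), this gives

$$
2I(v;y)\ge\Gamma(M)+2\ln\mathbb E\,e^{-\Psi(g)/2}-\frac d2-d\ln(5e). \tag{11}
$$

*The gap term.* Let $m_t$ be the projection of $(Ky)_t$ onto $[-\frac12,\frac12]$. It depends only on past labels. A conditional mean minimizes expected Bregman divergence, so $\mathbb ED(f_t,\mu_t)\le\mathbb ED(f_t,m_t)$. By (4),

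$$
D(f_t,m_t)\le\tfrac43\max(f_t^2,m_t^2)\,(f_t-m_t)^2 .
$$

Define the bias $b=f-Kf$ and the noise $n=K(y-f)$, so that $|f_t-m_t|\le|b_t|+|n_t|$. If $|n_t|\le4|b_t|$, use $|f_t-m_t|\le5|b_t|$ and bound the maximum by $1/4$. Otherwise use $|f_t-m_t|\le\frac54|n_t|$ and bound the maximum by $2f_t^2+2(f_t-m_t)^2$. In both cases,

$$
D(f_t,m_t)\le\tfrac{25}3b_t^2+\tfrac{25}6f_t^2n_t^2+7n_t^4 .
$$

Lemma 1(d), applied to the vector $f$, and (9) give $\mathbb E\|b\|^2\le d/2$.

Given $v$, the variables $y_j-f_j$ are independent and centered. Their variances are at most $1$, and their fourth moments are $(1-f_j^2)(1+3f_j^2)\le3$. The squares of their coefficients in $n_t$ sum to $x_t^\top P_tG_{t-1}P_tx_t\le\alpha_t$. Thus $\mathbb E[n_t^2\mid v]\le\alpha_t$ and $\mathbb E[n_t^4\mid v]\le3\alpha_t^2$. By (9) and Lemma 1(b),

$$
\sum_t\mathbb ED(f_t,\mu_t)\le\Big(\frac{25}6+\frac{25}{12}+21\Big)d=27.25\,d .
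$$

Substitute this and (11) into (10), and note that $28+\ln(5e)<31$. ■

### 2.3. Matching the bounds

**Proof of Theorem 2** Take $M=\Sigma^{-1}$. The upper bound is Theorem 5.

For the lower bound, let $\gamma$ be the density of $N(0,\Sigma)$. Since $P_0\preceq\Sigma$, the inequalities of Anderson and Jensen give

$$
2\ln\mathbb E_{N(0,P_0)}e^{-\Psi/2}\ \ge\ 2\ln\mathbb E_\rho\Big[e^{-\Psi/2}\frac\gamma\rho\Big]\ \ge\ -\mathbb E_\rho\Psi+2h(\rho)-\ln\det(2\pi e\Sigma).
$$

By (8) with $A=0$ and the slicing theorem, the right side is at least $-d-d\ln(2\pi eL^2)$. Theorem 6 now gives the claim with $C=32+\ln(2\pi eL^2)$. ■

A recent preprint (OpenAI, 2026) states that $L=1/e$ is admissible, which would give $C=33$. We do not rely on it.

**Computation.** An estimate of $\Sigma$ is enough. For any $M$ with $\Sigma^{-1}\preceq M\preceq2\Sigma^{-1}$, the same proof gives $\Gamma(M)-Cd\le V\le\Gamma(M)+7d$. Up to a common factor, $W_t(\pm1)$ are integrals of explicit log-concave functions of $(u,w)\in\mathbb R^{2d}$. In coordinates with $G_T=I$ we have $(\|w\|-\sqrt T)_+^2\le\Psi(w)\le\|w\|^2$, so all scales involved are polynomial in $T$.

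The sampling and integration algorithms of Lovász and Vempala (2006) therefore find such an $M$, and each prediction to within $1/T$, in randomized polynomial time. Prediction errors do not propagate, since (5) involves only the labels. The regret is then $V+O(d)$ with high probability.

## 3. How the regret depends on the covariates

Throughout this section $M=\Sigma^{-1}$. Theorem 2 and Lemma 1 give

$$
V=\ln\frac{\det(M+G_T)}{\det(M+\Lambda)}+O(d). \tag{12}
$$

Only $\Lambda$ depends on the order of the covariates.

**Lemma 7** *For every $t$, $x_t^\top\Sigma x_t\le3$.*

**Proof** Suppose $x_t\ne0$. Under $\rho$, the variable $z=x_t^\top w$ has density $e^{-p(z)/2}k(z)$, where $k$ is even and, by Prékopa's theorem, log-concave. So $k$ is nonincreasing in $|z|$, and removing it can only increase the second moment:

$$
\mathbb Ez^2\le\frac{\int z^2e^{-p(z)/2}dz}{\int e^{-p(z)/2}dz}=\frac{7/3+\sqrt{2\pi}}{1+\sqrt{\pi/2}}<3 .\qquad ■
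$$

### 3.1. One dimension

**Theorem 8** *Let $d=1$, $m=\max_tx_t^2$ and $H=\sum_tx_t^4/(m+G_t)$. Then*

$$
V=\ln\frac{G_T}{m+H}+O(1).
$$

*Up to an additive universal constant, increasing order of magnitude is the hardest ordering of any given covariates, and decreasing order is the easiest.*

**Proof** Lemma 7 gives $M\ge m/3$. Since $\rho$ is constant on $\{w^2\le1/m\}$, we have $\Sigma\ge1/(3m)$, so $M\le3m\le3G_T$. By (12), it remains to compare $\Lambda$ with $H$.

Lemma 1(a) gives $\Lambda\le\sum_tx_t^4/(M+G_t)\le3H$. Conversely, the rounds with $G_t\le\Lambda$ contribute at most $\sum_{t:G_t\le\Lambda}x_t^2\le\Lambda$ to $H$. On the other rounds, $P_t^{-1}\le M+G_t+\Lambda\le3(m+G_t)$, so they contribute at most $3\sum_t\alpha_tx_t^2\le6\Lambda$. Hence $H\le7\Lambda$, which proves the formula.

Now let $a(s)=x_t^2$ for $s\in(G_{t-1},G_t]$. Since $m+G_t\le2(m+G_{t-1})$,

$$
H\le\int_0^{G_T}\frac{a(s)}{m+s}\,ds\le2H .
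$$

Permuting the covariates rearranges the function $a$. By the rearrangement inequality, the integral is smallest when $a$ is increasing and largest when it is decreasing. ■

The theorem gives the following values. The first row recovers the rate of Takimoto and Warmuth (2000).

| Covariates | Order of $G_T$ | Order of $m+H$ | $V$, up to $O(1)$ |
|---|---|---|---|
| $1,\dots,1$ | $T$ | $\ln T$ | $\ln T-\ln\ln T$ |
| $1,\dots,1,T^{1/4}$ | $T$ | $\sqrt T$ | $\frac12\ln T$ |
| $\sqrt1,\sqrt2,\dots,\sqrt T$ | $T^2$ | $T$ | $\ln T$ |
| $\sqrt T,\dots,\sqrt2,\sqrt1$ | $T^2$ | $T\ln T$ | $\ln T-\ln\ln T$ |

### 3.2. Higher dimensions

**Theorem 9** *The permutation-invariant quantity $Q=\ln\det(I+\Sigma G_T)$ satisfies*

$$
Q-d\ln\ln(eT/d)-O(d)\le V\le Q+O(d).
$$

*Hence reordering the covariates changes $V$ by at most $d\ln\ln(eT/d)+O(d)$. For all $T\ge d$, some covariates attain this change up to $O(d)$.*

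**Proof** By (12), $V=Q-\ln\det(I+\Sigma\Lambda)+O(d)$. By the arithmetic–geometric mean inequality and Lemma 7,

$$
0\le\ln\det(I+\Sigma\Lambda)\le d\ln\big(1+3\Gamma(M)/d\big).
$$

Moreover, $\Gamma(M)\le V+Cd\le d\ln(1+T/d)+O(d)$, by Theorem 2 and the bound of Gaillard et al. quoted in Section 1.1. This proves the inequalities.

For tightness, put the third or the fourth sequence of the table, with length $\lfloor T/d\rfloor$, on each coordinate axis, and pad with zeros. Then $\rho$ is a product density, so $\Gamma(\Sigma^{-1})$ is the sum of the one-dimensional values. ■

## 4. The performance of linear strategies

Under (2), a linear strategy is minimax. We now measure what linearity costs in general, beginning with MM, whose worst-case regret is $\Gamma(0)$.

**Theorem 10** *For all covariates, $\Gamma(0)\le2V+66d$. No bound $\Gamma(0)\le cV+O(d)$ holds with $c<2$.*

**Proof** Choose coordinates with $G_T=I$, and let $\bar P_t,\bar\alpha_t$ be the quantities for $M=0$. Put $S=\bar P_0^{1/2}$. Since $\bar P_t\succeq I$, we have $\|x_t\|^2\le\bar\alpha_t$. By Cauchy–Schwarz and Lemma 1(b),

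$$
\sum_t(x_t^\top Sx_t)^2\le\sum_t\|x_t\|^2\,x_t^\top\bar P_0x_t\le2d .
$$

Now run (1) with $M=S^{-1}$. Then $P_t\preceq S$ for all $t$, so $\operatorname{tr}(S\Lambda)\le2d$. Using Lemma 1(c) twice,

$$
\Gamma(M)\ge\ln\det P_0=\ln\det S-\ln\det(I+S\Lambda)\ge\tfrac12\Gamma(0)-\tfrac d4-d\ln3 .
$$

Since $p(z)\le z^4/16$, a vector $g\sim N(0,P_0)$ satisfies

$$
2\ln\mathbb Ee^{-\Psi(g)/2}\ge-\mathbb E\Psi(g)\ge-\tfrac3{16}\sum_t(x_t^\top Sx_t)^2\ge-\tfrac{3d}8 .
$$

Theorem 6 gives $V\ge\frac12\Gamma(0)-33d$.

For tightness, take the second row of the table, where $V=\frac12\ln T+O(1)$. With $M=0$ we have $\Lambda\le\sum_tx_t^4/G_t\le2+\ln T$. So $\Gamma(0)\ge\ln T-\ln(2+\ln T)$ by Lemma 1(c). ■

No other linear strategy achieves regret $V+O(d)$ in general either.

**Theorem 11** *For every $d$, there are covariates on which every strategy of the form $\hat y_t=\sum_{j<t}c_{tj}y_j$ has worst-case regret at least $V+d\ln d-O(d)$.*

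**Proof** Let $n=2^d$ and $T=n^2$. For $k=1,\dots,n$, block $k$ lists the $n$ vectors $\sqrt{k/n}\,s$ with $s\in\{\pm1\}^d$. This block adds $kI$ to the Gram matrix, so $\frac T2I\preceq G_T\preceq TI$.

We first bound $V$. At least $d$ blocks have $k\ge n/4$, so $\Psi(w)\ge d(\|w\|_1/2-1)_+^2$. By (8), $\mathbb E_\rho\|w\|_1\le4$. The density $\rho$ is invariant under signed permutations of the coordinates. Hence $\Sigma$ is a multiple of $I$, and $\mathbb E_\rho|w_1|\le4/d$. An even log-concave variable satisfies the standard moment comparison $\mathbb Ew_1^2\le2(\mathbb E|w_1|)^2$. Thus $\Sigma\preceq32d^{-2}I$, and Theorem 9 gives $V\le d\ln(T/d^2)+O(d)$.

Now draw $w$ uniformly from the vectors $\pm e_i/2$, and then draw $y_t\sim x_t^\top w$ independently. We have $\operatorname{Cov}(w)=I/(4d)$. In block $k$ the label noise has variance $\sigma_t^2=1-k/(4n)$, which is nonincreasing in $t$. Put $v_t=x_t^\top(4dI+G_{t-1})^{-1}x_t$. By the error formula for the best linear estimator, a linear strategy has expected regret at least

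$$
\sum_t\mathbb E(\hat y_t-x_t^\top w)^2\ge\sum_tx_t^\top\Big(4dI+\sum_{j<t}\sigma_j^{-2}x_jx_j^\top\Big)^{-1}x_t\ge\sum_t\sigma_t^2v_t .
$$

Here $\sum_tv_t\ge\sum_t\ln(1+v_t)=\ln\det(I+G_T/4d)\ge d\ln(T/8d)$. In block $k$,

$$
v_t\le\frac{dk/n}{4d+k(k-1)/2}\le\frac{4d}{kn},
$$

so $\sum_t(1-\sigma_t^2)v_t\le d$. The regret is therefore at least $d\ln(T/d)-O(d)$. ■

Finally, Lemma 1 answers the questions of Bartlett et al. and Gaillard et al. about the regret of MM on its worst covariates.

**Theorem 12** *Let $\Phi=2d\ln\big(1+\frac12\sqrt{T/d}\big)$. For all covariates, $\Gamma(0)\le\Phi+d/2$. If $T\ge4d$, then also $\Gamma(0)\le\Phi/(1-\sqrt{d/T})$. If $d$ divides $T$, some covariates lying on the coordinate axes have $\Gamma(0)\ge\Phi$.*

**Proof** Take $M=0$ and choose coordinates with $P_0=\Lambda=I$. Put $A_t=P_t^{-1}$, $z_t=x_t/\sqrt{1+\alpha_t}$ and $\beta_t=\sqrt{\alpha_t}\,\|z_t\|$. By (1) and Lemma 1(a),

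$$
A_t=A_{t-1}+z_tz_t^\top,\qquad z_t^\top A_{t-1}^{-1}z_t=\alpha_t,\qquad \sum_t\beta_t^2=\operatorname{tr}\Lambda=d .
$$

Since $A_{t-1}\succeq I$, we have $\alpha_t\le\beta_t$. Concavity of $\operatorname{tr}A^{1/2}$ and Cauchy–Schwarz give

$$
\operatorname{tr}A_t^{1/2}-\operatorname{tr}A_{t-1}^{1/2}\le\tfrac12z_t^\top A_{t-1}^{-1/2}z_t\le\tfrac12\beta_t .
$$

Write $b=\sqrt{d/T}$ and $\sum_t\beta_t=\theta d/b$, so that $\theta\in[0,1]$. Lemma 1(c) and the arithmetic–geometric mean inequality yield

$$
\Gamma(0)\le\ln\det A_T+\frac12\sum_t\alpha_t^2\le2d\ln\Big(1+\frac\theta{2b}\Big)+\frac12\sum_t\alpha_t^2 .
$$

The first bound follows from Lemma 1(b).

For the second, note that $\alpha_t^2\le2b\alpha_t+(\beta_t-b)^2$. This is immediate if $\alpha_t\le2b$, and otherwise follows from $\beta_t\ge\alpha_t$. Since $\sum_t(\beta_t-b)^2=2d(1-\theta)$,

$$
(1-b)\Gamma(0)\le2d\ln\Big(1+\frac\theta{2b}\Big)+d(1-\theta).
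$$

For $b\le1/2$, the right side increases in $\theta\in[0,1]$, and it equals $\Phi$ at $\theta=1$.

For the lower bound, it suffices to treat one axis with $n=T/d$ rounds. Define

$$
A_0=1,\qquad \alpha_t=(nA_{t-1})^{-1/2},\qquad A_t=(1+\alpha_t)A_{t-1},\qquad x_t^2=\alpha_tA_t .
$$

Then $x_t^2=A_t-A_{t-1}+1/n$, so $G_n=A_n$ and $P_t=1/A_t$ solves (1). Also $\sqrt{A_t}\le\sqrt{A_{t-1}}+1/(2\sqrt n)$. Therefore

$$
\sum_{t=1}^n\alpha_t\ge\sum_{t=0}^{n-1}\frac1{\sqrt n+t/2}\ge2\ln\Big(1+\frac{\sqrt n}2\Big).\qquad ■
$$

## 5. Conclusion and open problems

Started from $(G_T+\Sigma^{-1})^{-1}$, the recursion of Bartlett et al. gives the minimax regret of every design to within $O(B^2d)$. The formula is not exact: where (2) holds their theorem is more precise, and we have not optimized our constants.

Three questions remain. Can $V$ be approximated to within $\varepsilon d$ in polynomial time for every fixed $\varepsilon>0$? Can regret $V+O(d)$ be achieved with matrix updates alone, without numerical integration? Is there a similar formula for unequal label ranges $|y_t|\le B_t$?

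## Appendix A. Proof of Lemma 1

(a) The Sherman–Morrison formula turns (1) into $P_{t-1}^{-1}=P_t^{-1}-x_tx_t^\top/(1+\alpha_t)$. Backward induction from $P_T^{-1}=M+G_T$ gives the formula. Since $P_t^{-1}\succeq x_tx_t^\top$, we have $\alpha_t\le1$.

(b) By (a),

$$
d\ge\operatorname{tr}(P_0\Lambda)=\sum_t\frac{\alpha_t}{1+\alpha_t}\,x_t^\top P_0x_t .
$$

The first claim follows from $x_t^\top P_0x_t\ge x_t^\top P_{t-1}x_t=\alpha_t(1+\alpha_t)$, and the second from $\alpha_t\le1$.

(c) By (1), $\det P_{t-1}=(1+\alpha_t)\det P_t$. Now use $\alpha-\alpha^2/2\le\ln(1+\alpha)\le\alpha$ and (b).

(d) Let $s_t=\sum_{j\le t}y_jx_j$. By (1),

$$
s_t^\top P_ts_t-s_{t-1}^\top P_{t-1}s_{t-1}=2y_t(Ky)_t-(Ky)_t^2+\alpha_ty_t^2 .
$$

Summing over $t$ gives $\|y-Ky\|^2=\|y\|^2-s_T^\top P_Ts_T+\sum_t\alpha_ty_t^2$. Completing the square shows that $\|y\|^2-s_T^\top P_Ts_T=\min_w\{\|y-Xw\|^2+w^\top Mw\}$. ■
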